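# Leave-One-Out Cross-Validation for Convex Interpolators and Max-Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether leave-one-out cross-validation (LOO) estimates the test error of high-dimensional convex estimators that have neither a smooth loss nor a strongly convex penalty. The main examples are minimum $\ell_1$-norm interpolation and the maximum $\ell_1$-margin classifier associated with boosting. We prove an averaging inequality for convex programs with i.i.d. data, which yields stability without any curvature. For regression with noisy labels, it implies that LOO is consistent at all but a vanishing fraction of sample sizes. The covariate distribution, convex loss and convex penalty are arbitrary, provided the prediction errors have bounded fourth moments and the Lagrange multipliers have a common order of magnitude. In the proportional regime, with non-Gaussian and dependent features, we need no assumption on the fitted model: for a class of norms containing the $\ell_1$, $\ell_\infty$, SLOPE and nuclear norms, LOO is consistent for the minimum-norm interpolator at almost all sample sizes, and for the max-margin classifier at every sample size.

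## 1 Introduction

Many estimators used in high dimensions solve a convex program of the form
$$\min_{f\in\mathcal F}\; g(f)+\sum_{i=1}^n\rho\big(e(f,z_i)\big),\tag{1}$$
where $z_i=(x_i,y_i)$, and the error $e(f,z)$ is $y-f(x)$ in regression and $1-yf(x)$ in classification. We are especially interested in losses $\rho$ that are hard constraints. These give minimum-norm interpolators and max-margin classifiers. Their training error is zero, so their test error has to be estimated by other means, and LOO is the standard choice.

Several recent papers justify LOO when the dimension $p$ is comparable to $n$. Smooth losses and penalties are treated in [11, 16], and [16] names consistency in more general settings as a main open question. Nonsmooth penalties are allowed in [17, 2], but the LOO guarantees there need a differentiable loss, Gaussian features and a strongly convex term in the penalty. Smoothness and strong convexity are also assumed in [18]. For the minimum $\ell_2$-norm interpolator, a closed form is available [9]. These analyses use curvature to show that one observation has little effect on the fit. They do not apply to a linear program such as basis pursuit, whose solution jumps between vertices. Sparse methods are in fact known not to be uniformly stable [15].

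We derive stability from convexity and exchangeability instead. Average the fit over a few additional random observations. The average is nearly optimal, so a long list of new points that agree with it can be added to the sample at almost no cost. Such points can also be hidden among ordinary ones, so each of them costs what it would cost for a typical fit. The two facts are compatible only if a typical fit agrees with the average.

Our contributions are as follows. (a) We prove a general averaging inequality (Theorem 1), and deduce LOO consistency for convex regression with arbitrary covariates (Theorem 2). (b) We prove LOO consistency for minimum-norm interpolators and max-margin classifiers under assumptions on the data and the norm only (Theorem 3). To our knowledge this is the first such result for polyhedral norms in the proportional regime.

The results have two limitations. They give no useful rate, and in regression they allow a vanishing fraction of exceptional sample sizes.

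## 2 Convex Estimators and Their Multipliers

Let $\mathcal F$ be a convex set, $g:\mathcal F\to\mathbb R$ convex, and $e(f,z)$ affine in $f$. Let $\rho:\mathbb R\to[0,\infty]$ be convex with $\rho(0)=0$. For a sample $D$, write $V(D)$ for the optimal value of (1) and $f_D$ for a minimizer.

The points $z,z_1,z_2,\dots$ are i.i.d. with law $P$, and $D_m=\{z_1,\dots,z_m\}$. We assume that, almost surely, $f_D$ exists and has *multipliers* $\psi_D$:
$$\psi_D(z_i)\in\partial\rho\big(e(f_D,z_i)\big),\qquad f_D\in\arg\min_{f\in\mathcal F}\Big\{g(f)+\sum_i\psi_D(z_i)\,e(f,z_i)\Big\}.\tag{2}$$
Ties may be broken by any measurable rule that ignores the order of the sample. For the squared loss the multipliers are the residuals. For an interpolator they are its dual certificate.

### 2.1 The cost of a new point

A new point $z$ has a *cost*, a *multiplier* and an *error*:
$$u_D(z)=V(D\cup z)-V(D),\qquad \phi_D(z)=\psi_{D\cup z}(z),\qquad e_D(z)=e(f_D,z).$$
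For any two samples $A$ and $B$,
$$V(B)\le V(A)+\sum_{z'\in B\setminus A}\psi_B(z')\,e_A(z').\tag{3}$$
Indeed, (2) gives $V(B)\le g(f_A)+\sum_{z'\in B}[\psi_B(z')e_A(z')-\rho^*(\psi_B(z'))]$, where $\rho^*$ is the convex conjugate. Apply the Fenchel–Young inequality on $A\cap B$, and use $\rho^*\ge0$ on $B\setminus A$ and $\rho\ge0$ on $A\setminus B$. In particular,
$$0\le u_D(z)\le\phi_D(z)\,e_D(z).\tag{4}$$

### 2.2 Cross-validation and stability

For an evaluation function $\lambda$, put
$$\mathrm{LOO}(D)=\frac1{|D|}\sum_{z_i\in D}\lambda\big(e_{D\setminus z_i}(z_i)\big),\qquad \mathrm{Risk}(D)=\mathbb E\big[\lambda(e_D(z))\mid D\big].$$
We measure instability by
$$\iota(m)=\mathbb E\min\{1,\,|e_{D_{m+1}}(z)-e_{D_m}(z)|\}.$$

Limits are taken along a sequence of problems, whose index we suppress. Each problem has its own $(P,\mathcal F,g,\rho)$ and a *window* $I$ of consecutive sample sizes. We require $|I|\to\infty$, however slowly.

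We call LOO *consistent at almost all sizes* if there are sets $I'\subseteq I$ with $|I'|/|I|\to1$ such that
$$\max_{m\in I'}\mathbb E\,|\mathrm{LOO}(D_m)-\mathrm{Risk}(D_m)|\to0$$
for every fixed continuous $\lambda$ of at most quadratic growth.

## 3 Stability Analysis

Multiplying $g$ and $\rho$ by a positive constant rescales the multipliers and leaves the estimator unchanged. The following conditions need to hold for only one such scaling of each problem.

**Definition 1.** The problems have *bounded moments* if there is a constant $K\ge1$ with
$$\|\phi_{D_m}(z)\|_{L^2}\le K,\qquad\|e_{D_m}(z)\|_{L^4}\le K\qquad\text{for all }m\in I.$$
They have *nondegenerate multipliers* if
$$\lim_{\delta\downarrow0}\ \limsup\ \max_{m\in I}\ \mathbb P\big(|\phi_{D_m}(z)|\le\delta\big)=0.$$

By exchangeability, the last probability is the expected fraction of training points with a small multiplier. Nothing is assumed about the training residuals, which may all vanish.

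Our main tool says that (4) survives when its three terms are averaged separately.

**Theorem 1 (Averaging Inequality).** *Assume bounded moments. There are a random size $N\in I$, independent of the data, and a $\sigma$-field $\mathcal G$ that determines $D_{\min I}$, with $(N,\mathcal G,D_{N+1})$ independent of $z$, such that:*

1. *The total variation distance between the law of $N$ and the uniform law on $I$ tends to zero.*
2. *Given $\mathcal G$, the total variation distance between the laws of $D_N$ and $D_{N+1}$ tends to zero uniformly.*
3. *If $\bar u,\bar\phi,\bar e$ are the conditional means of $u_{D_N}(z),\phi_{D_N}(z),e_{D_N}(z)$ given $(\mathcal G,z)$, then*
$$\mathbb E\,(\bar u-\bar\phi\,\bar e)_+\to0.\tag{5}$$

The proof is in Appendix A.2. We first find a time scale on which the averaged fit barely moves. We then hide in the sample many points that violate (5), and bound their total cost by (3).

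Inequality (5) says that a point fitted by the *averaged* predictor is nearly free for the *actual* one. Label noise produces such points at every $x$, which leads to the next result.

**Theorem 2 (Arbitrary Covariates).** *Let $e(f,z)=y-f(x)$ and $y=f^*(x)+\xi$, where $f^*$ is any function and $\mathbb E\xi^2\le K$. Suppose the conditional density of $\xi$ given $x$ lies between a fixed positive continuous function and $K$. Assume bounded moments and nondegenerate multipliers. Then $|I|^{-1}\sum_{m\in I}\iota(m)\to0$, and LOO is consistent at almost all sizes.*

The proof is in Appendix A.3. There is no assumption on the law of $x$ or on the complexity of $\mathcal F$.

Neither nondegeneracy nor the noise condition can be dropped. In both examples below, $x$ is uniform on $[0,1]$, $g=0$, and LOO fails at every large sample size.

- Interpolate standard Gaussian labels over all measurable functions, and predict $|D|\bmod2$ off the sample. The multipliers vanish, and all other hypotheses hold.
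- Take $y\equiv1$, $\rho(e)=e^2/2$ and all functions with values in $[0,\frac12]$, and predict $\frac12(|D|\bmod2)$ off the sample. All multipliers equal $\frac12$, and only the noise condition fails.

**Corollary 1.** *Consider $\ell_1$-penalized linear quantile regression at a fixed level $\tau\in(0,1)$, with any design in any dimension and noise as in Theorem 2. Suppose the prediction errors have bounded fourth moments and $\max_{m\in I}\mathbb E\|\hat\beta_{D_{m+1}}\|_0/(m+1)\to0$. Then LOO is consistent at almost all sizes.*

*Proof.* The multipliers lie in $[\tau-1,\tau]$, and an interior value forces a zero residual. Since the labels have conditional densities, almost surely no $\beta$ has more than $\|\beta\|_0$ zero residuals. Hence the multipliers are nondegenerate. ∎

## 4 Application to Minimum-Norm Interpolation and Max-Margin Classification

Let $\|\cdot\|$ be a norm on $\mathbb R^p$, with dual norm $\|\cdot\|_*$. We consider
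$$\hat\beta_D\in\arg\min\{\|\beta\|:\ x_i^\top\beta=y_i\ \text{for all } i\},\tag{6}$$
and, for labels in $\{\pm1\}$,
$$\hat\beta_D\in\arg\min\{\|\beta\|:\ y_ix_i^\top\beta\ge1\ \text{for all } i\}.\tag{7}$$

**Definition 2.** A positive density $q$ is *$\kappa$-smooth* if $q(x+v)\,q(x-v)\ge e^{-\kappa\|v\|_2^2}q(x)^2$ for all $x,v$.

This holds whenever $\nabla^2\log q\succeq-\kappa\,\mathrm{Id}$. Fix $\kappa\ge2$ and assume the following.

- **(A1) Dimension.** All sample sizes considered satisfy $1/\kappa\le m/p\le1-1/\kappa$, and $p\to\infty$.
- **(A2) Data.** We have $\mathbb Ee^{(v^\top x)^2/\kappa^2}\le2$ for unit vectors $v$, $\mathbb Ee^{y^2/\kappa^2}\le2$, and $\mathbb Ey^2\ge1/\kappa$. Given $y$, the vector $x$ has a $\kappa$-smooth density.
- **(A3) Norm.** After rescaling the norm, its unit ball and its dual unit ball can each be covered by at most $e^{\kappa p/t}$ Euclidean balls of radius $t$, for every $t\ge1$.

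Assumption (A2) needs neither independent coordinates nor a correct model. For suitable $\kappa$, it holds for any sub-Gaussian pair $(x,y)$ with $\mathbb Ey^2$ bounded below, once independent Gaussian noise of fixed variance is added to $x$. It also holds for Gaussian-noise linear models and for logistic models, when the signal has bounded Euclidean norm and the features are smooth and sub-Gaussian.

Assumption (A3) is Pisier's regular $M$-position [10]. It holds with an absolute constant in two broad cases.

- *Norms invariant under permutations and sign changes.* Normalize $\|(1,\dots,1)\|=\sqrt p$. Both unit balls then lie in $\sqrt p\,B_1^p$, and Maurey's covering bound applies.
- *Unitarily invariant norms on $d\times d$ matrices.* Normalize $\|\mathrm{Id}\|=\sqrt d$. Both balls then lie in the nuclear ball of radius $\sqrt d$, and Sudakov's inequality applies.

**Theorem 3.** *Assume (A1)–(A3).*

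1. *For the interpolator (6), LOO is consistent at almost all sizes.*
2. *For the classifier (7), along every sequence of sample sizes $n$,*
$$\|\hat\beta_{D_{n+1}}-\hat\beta_{D_n}\|_2\to0\quad\text{in probability},$$
*and*
$$\mathbb E\Big|\frac1n\sum_{i=1}^n\mathbf 1\{y_ix_i^\top\hat\beta_{D_n\setminus z_i}\le0\}-\mathbb P\big(yx^\top\hat\beta_{D_n}\le0\mid D_n\big)\Big|\to0.$$

The proof is in Appendix B. Covering arguments bound the multipliers. A translation of the features acts as a linear tilt of the objective, which rules out flat directions at the optimum. Theorem 1 then gives stability. In classification, points with a large margin are inactive, and we use them to transfer the conclusion to every sample size.

## 5 Related Work

**Stability.** That hypothesis stability implies accuracy of LOO goes back to Rogers and Wagner [12] and Devroye and Wagner [4]. Lemma 2 below is their argument. Bousquet and Elisseeff [3] derive stability from strong convexity. Bagging makes any bounded algorithm stable [13], but it changes the estimator, whereas we use averaging only in the proof.

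**Cross-validation in high dimensions.** The closest results are [17, 2]. Under their curvature assumptions they obtain errors of order $n^{-1/2}$, which we do not. Theorems 2 and 3 cover estimators outside those assumptions.

**Exact asymptotics.** Limiting risks of $\ell_1$ interpolators and classifiers are computed in [6, 7], chiefly for Gaussian features. Leave-one-out perturbations are used to derive such limits in [5]. Our argument does not need a deterministic limit to exist.

**Conditioning arguments.** Our choice of time scale is an energy-increment argument, as in the regularity lemma [14] and the pinning lemma [8]. Replica symmetry for log-concave Gibbs measures is proved in [1] by perturbing the model. We study the unperturbed minimizer.

# APPENDIX

## A Stability Proofs

### A.1 Two elementary lemmas

**Lemma 1 (Hiding).** *Let $Q\ll P$ and $R=\mathbb E_P(dQ/dP)^2$. Form an unordered sample of $m$ points from $P$ and $k$ points from $Q$, all independent. Its density $U$ relative to $m+k$ points from $P$ satisfies $\mathbb E(U-1)^2\le k^2R^k/m$ and $U\le\|dQ/dP\|_\infty^k$.*

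*Proof.* The density $U$ is the average of $\prod_{i\in J}(dQ/dP)(z_i)$ over all $k$-subsets $J$. Thus $\mathbb EU=1$ and $\mathbb EU^2=\mathbb ER^{|J\cap J'|}$, where $J,J'$ are independent uniform subsets. They intersect with probability at most $k^2/m$. ∎

**Lemma 2.** *For bounded Lipschitz $\lambda$,*
$$\mathbb E|\mathrm{LOO}(D_m)-\mathrm{Risk}(D_m)|\le C_\lambda\big(m^{-1/2}+\iota(m-2)^{1/2}+\iota(m-1)\big).$$
*Consequently, under bounded moments, $|I|^{-1}\sum_{m\in I}\iota(m)\to0$ implies consistency at almost all sizes.*

*Proof.* Let $D=D_m$ and $G_i=\lambda(e_{D\setminus z_i}(z_i))-\mathrm{Risk}(D\setminus z_i)$. Let $G_{ij}$ be the same quantity with $z_j$ also deleted. Both have mean zero given all points other than $z_i$, and $G_{ij}$ does not involve $z_j$. So for $i\ne j$,
$$\mathbb EG_iG_j=\mathbb E(G_i-G_{ij})(G_j-G_{ji})\le C_\lambda\,\iota(m-2).$$
Also $\mathbb EG_i^2\le C_\lambda$ and $\mathbb E|\mathrm{Risk}(D\setminus z_i)-\mathrm{Risk}(D)|\le C_\lambda\iota(m-1)$. These bounds give the inequality.

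Markov's inequality now provides $I'$. The fourth-moment bound lets us approximate any continuous $\lambda$ of quadratic growth by bounded Lipschitz functions in $L^1$, uniformly over the window. ∎

### A.2 Proof of Theorem 1

Fix $\gamma\in(0,1)$. We construct $N$ and $\mathcal G$ for which the three quantities in the theorem are eventually at most $5\gamma$. Letting $\gamma\to0$ slowly then proves the theorem.

**Step 1: choosing a time scale.** Choose $\eta\in(0,1)$ and an integer $r$ with $2K^2\eta^{1/4}\le\gamma$ and $4K^2r^{-1/6}\le\gamma$. For $i=1,\dots,r$ in turn, put $\ell_i=2\sum_{j<i}L_j$ and choose an integer $k_i\ge\max\{1,\ell_iK^2/\gamma\}$. Then choose an integer $L_i\ge\max\{\ell_i,k_i,1/\gamma\}$ so large that
$$K^2(3\eta^{-k_i})^{3/4}\Big(\frac{k_i\eta^{-k_i/2}}{\sqrt{L_i}}+\frac{2(k_i+\ell_i)}{L_i}\Big)^{1/4}\le\gamma.\tag{8}$$
These numbers depend only on $\gamma$ and $K$.

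Let $N_r$ be uniform on $I$ with its last $5\sum_iL_i$ elements removed. Let $T_i$ be uniform on $\{L_i,\dots,2L_i-1\}$. All these variables are independent of each other and of the data. Put
$$N_{i-1}=N_i+T_i,\qquad N=N_0,\qquad\mathcal G_i=\sigma(N_r,\dots,N_i,D_{N_i}).$$
Since $N-N_r$ is bounded and $|I|\to\infty$, claim 1 holds.

The variables $e^{(i)}(z)=\mathbb E[e_{D_N}(z)\mid\mathcal G_i,z]$, for $i=r,\dots,0$, form a martingale whose $L^2$ norm is at most $K$. So some $i$ has $\|e^{(i-1)}-e^{(i)}\|_{L^2}\le K/\sqrt r$. The $L^4$ norm of this increment is at most $2K$, and interpolation gives
$$\|e^{(i-1)}-e^{(i)}\|_{L^3}\le2Kr^{-1/6}.\tag{9}$$
Set $\mathcal G=\mathcal G_i$, so that $\bar e=e^{(i)}$, and drop the subscript from $k_i,\ell_i,L_i$. Shifting $T_i$ by one changes its law by $1/L\le\gamma$ in total variation. This gives claim 2.

**Step 2: adding violating points.** Let $\Gamma=\bar u-\bar\phi\bar e$, $\Omega=\{z:\Gamma>0\}$ and $\theta=P(\Omega)$. Both $\Omega$ and $\theta$ are determined by $\mathcal G$. Put $h(z)=\mathbf 1_\Omega(z)\mathbf 1\{\theta\ge\eta\}$. By (4) and Hölder's inequality, $\|\Gamma\|_{L^{4/3}}\le2K^2$. Since $\mathbb P(z\in\Omega,\theta<\eta)\le\eta$,
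$$\mathbb E\Gamma_+\le\mathbb E[h\Gamma]+\gamma.\tag{10}$$

Let $Q=P(\cdot\mid\Omega)$ if $\theta\ge\eta$, and $Q=P$ otherwise. Thus $dQ/dP\le1/\eta$. Given $\mathcal G$, draw $z_1',\dots,z_k'$ from $Q$, independently of each other and of everything else. Put $A_j=D_{N_{i-1}}\cup\{z_1',\dots,z_j'\}$. Inequality (3), with $A=D_N$ and $B=A_k$, gives
$$\sum_{j=1}^ku_{A_{j-1}}(z_j')=V(A_k)-V(A_0)\le V(D_N)-V(A_0)+\sum_{j=1}^k\phi_{A_k\setminus z_j'}(z_j')\,e_{D_N}(z_j').$$

Multiply by $\theta\mathbf 1\{\theta\ge\eta\}$ and take expectations. All terms are integrable because $dQ/dP$ is bounded. We use three facts.

- We have $\theta\mathbf 1\{\theta\ge\eta\}\,dQ=h\,dP$.
- The difference $V(D_N)-V(A_0)$ is a sum of at most $\ell$ costs of ordinary points. It is nonnegative, with mean at most $\ell K^2\le k\gamma$.
- Given $\mathcal G_{i-1}$ and the primed points, the multipliers in the sum are fixed, while $e_{D_N}(z_j')$ has mean $e^{(i-1)}(z_j')$.

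By the symmetry of the primed points, we obtain
$$\frac1k\sum_{j=0}^{k-1}\mathbb E\big[h(z)\,u_{A_j}(z)\big]\le\gamma+\mathbb E\big[h(z)\,\phi_{A_{k-1}}(z)\,e^{(i-1)}(z)\big].\tag{11}$$

**Step 3: hiding them.** Condition on $\mathcal G$. As a reference law, take that of $D_{N_i+M}$, where $M$ is independent and uniform on $\{L,\dots,4L-1\}$. These sizes lie in $I$, so the moment bounds hold for the reference sample.

The unordered samples $A_j$ and $D_N$ have densities at most $3\eta^{-k}$ relative to this law. By Lemma 1 and a comparison of their sizes, the two densities differ in $L^1$ by at most $k\eta^{-k/2}L^{-1/2}+2(k+\ell)/L$.

Let $Y$ be any function of $\mathcal G$, $z$ and an unordered sample, whose $L^{4/3}$ norm for the reference sample is at most $K^2$. Hölder's inequality and (8) give
$$|\mathbb EY(A_j)-\mathbb EY(D_N)|\le\gamma.$$
Apply this to $Y(D)=hu_D(z)$, to $Y(D)=h\bar e\,\phi_D(z)$ and to $Y(D)=|\phi_D(z)|^{3/2}$. We get
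$$\mathbb E[hu_{A_j}]\ge\mathbb E[h\bar u]-\gamma,\qquad\mathbb E[h\phi_{A_{k-1}}\bar e]\le\mathbb E[h\bar\phi\bar e]+\gamma,\qquad\|\phi_{A_{k-1}}\|_{L^{3/2}}\le2K.$$
By the last bound and (9), replacing $e^{(i-1)}$ by $\bar e$ in (11) costs at most $4K^2r^{-1/6}\le\gamma$. Hence $\mathbb E[h\Gamma]\le4\gamma$, and (10) proves claim 3. ∎

We will use (5) in the following form. Fix $\eta>0$ and an event $\mathcal O\in\mathcal G$, and let $S=\{|\bar e|\le\eta\}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[u_{D_N}(z)\,\mathbf 1_{S\cap\mathcal O}\big]\le\eta K\,\mathbb P(S\cap\mathcal O)^{1/2}+o(1).\tag{12}$$

### A.3 Proof of Theorem 2

Let $D=D_N$ and $a(x)=\mathbb E[f_D(x)\mid\mathcal G,x]$, so that $\bar e=y-a(x)$.

The function $t\mapsto u_D(x,t)$ is convex, being a partial minimum of a jointly convex function. It is nonnegative and vanishes at $t=f_D(x)$. By (2) and the Fenchel–Young inequality, it has the subgradient $\phi_D(x,t)$ at almost every $t$. Therefore $u_D(x,t)$ is the integral of $|\phi_D(x,\cdot)|$ over the interval between $f_D(x)$ and $t$.

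Fix $\varepsilon\in(0,1)$, $B\ge2$ and $\delta>0$. Let $p_B>0$ be a lower bound on the noise density over $[-B,B]$. Define
$$\zeta=\mathrm{Leb}\{t:\ |t-f^*(x)|\le B,\ |\phi_D(x,t)|\le\delta\}.$$
Then $\mathbb E\zeta\le\mathbb P(|\phi_D(z)|\le\delta)/p_B$.

Let $E$ be the event that $|f_D(x)-a(x)|>3\varepsilon$, that $\zeta\le\varepsilon$, and that both $f_D(x)$ and $a(x)$ are within $B-1$ of $f^*(x)$. This event does not involve $y$. For $\eta\le\varepsilon$, the integral formula gives $u_D(z)\ge\delta\varepsilon$ on $E\cap S$. Moreover $\mathbb P(E\cap S)\ge2\eta p_B\mathbb P(E)$ and $\mathbb P(S)\le2K\eta$. So (12) yields
$$2\eta p_B\delta\varepsilon\,\mathbb P(E)\le\eta K\sqrt{2K\eta}+o(1).$$
Since $\eta$ can be arbitrarily small, $\mathbb P(E)\to0$.

Both $f_D-f^*$ and $a-f^*$ are bounded in $L^2$. Hence
$$\limsup\mathbb P\big(|f_D(x)-a(x)|>3\varepsilon\big)\le\frac{C_K}{B^2}+\frac{\limsup\mathbb P(|\phi_D(z)|\le\delta)}{\varepsilon p_B}.$$
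Let $\delta\to0$ and then $B\to\infty$. This shows $f_{D_N}(x)-a(x)\to0$ in probability. By claim 2 of Theorem 1, the same holds for $f_{D_{N+1}}$. Thus $\mathbb E\iota(N)\to0$. Claim 1 and Lemma 2 finish the proof. ∎

## B Proof of Theorem 3

Put $w=\mathrm{sign}(y)x$, with $\mathrm{sign}(0)=1$, and $b=|y|$. Problems (6) and (7) are instances of (1) with
$$g=p\|\cdot\|,\qquad e(\beta,z)=b-w^\top\beta,$$
where $\rho$ is the convex indicator of $\{0\}$ or of $(-\infty,0]$, respectively.

Let $W$ have rows $w_i^\top$, let $\mathbf b=(b_i)$, and write $\nu=\|\hat\beta_D\|$. In both problems, every feasible $\beta$ satisfies $W\beta\ge\mathbf b\ge0$. We choose the multipliers of least Euclidean norm.

Constants $c,C,c_1,b_1,b_2$ are positive and depend only on $\kappa$. Enlarging $\kappa$, we may use (A1) for sample sizes within $o(p)$ of those considered. By (A2) and the Paley–Zygmund inequality, $\mathbb P(b_1\le b\le b_2)\ge c$ for some $b_1\le b_2$.

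### B.1 Smooth densities

**Lemma 3.** *Products, mixtures, rotations and marginals of $\kappa$-smooth densities are $\kappa$-smooth. Let $q$ be $\kappa$-smooth on $\mathbb R^d$, with law $\mathsf P$, and let $\mathsf P_v$ be its translate by $v$. Then:*

1. *$q\le(\kappa/2\pi)^{d/2}$.*
2. *$\mathrm{TV}(\mathsf P_v,\mathsf P)\le\sqrt\kappa\|v\|_2/2$ and $\mathbb E_{\mathsf P}(d\mathsf P_v/d\mathsf P)^2\le e^{\kappa\|v\|_2^2}$.*
3. *$\mathsf P(E+v)+\mathsf P(E-v)\ge2e^{-\kappa\|v\|_2^2/2}\,\mathsf P(E)$ for every Borel set $E$.*
4. *If $d\le2$ and the second moment is at most $A$, then $q\ge c(\kappa,A)>0$ on the ball of radius $A$.*

*Proof.* Products and rotations are immediate. Mixtures and marginals follow from the Cauchy–Schwarz inequality. Now write the definition as
$$\sqrt{q(x+v)q(x-v)}\ge e^{-\kappa\|v\|_2^2/2}q(x).$$
Integrating over $v$ gives 1.

Integrating over $x$ shows that $\mathsf P$ and $\mathsf P_v$ have Hellinger affinity at least $e^{-\kappa\|v\|_2^2/8}$. This gives the first part of 2. The second part follows from $q(x-v)^2/q(x)\le e^{\kappa\|v\|_2^2}q(x-2v)$.

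The arithmetic–geometric mean inequality gives 3.

For 4, Markov's inequality gives a point $x_0$ with $\|x_0\|_2^2\le2A$ and $q(x_0)\ge c(A)$. Then $q(x)\ge e^{-\kappa\|x-x_0\|_2^2}q(x_0)^2/\sup q$. ∎

In particular $w$ is $\kappa$-smooth, both unconditionally and given $b$.

### B.2 Moment bounds

**Lemma 4.** *Both problems have bounded moments for large $p$, and $\nu$ is bounded in $L^8$. With probability tending to one, $\nu\ge c$ and every feasible $\beta$ satisfies $c_1\le\|\beta\|_2\le C\|\beta\|$.*

*Proof.* A $\frac12$-net of the sphere and (A2) give
$$\mathbb P(\|W\|_{\rm op}>s\sqrt p)\le10^pe^{-s^2p/(4\kappa^2)}.\tag{13}$$

*Primal bound.* By Lemma 3(4), $\mathbb P(w^\top v\le-\|v\|_2)\ge c$ for each $v$. So $\|(Wv)_-\|_2\ge c\sqrt p\|v\|_2$, except with probability $e^{-cp}$. Take the radius $t$ in (A3) to be a large constant. Then this bound holds at all centres $v$ of the covering of the unit ball, except with probability $e^{-cp/2}$.

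If $\|\beta\|\le1$ and $W\beta\ge0$, the nearest centre has $\|(Wv)_-\|_2\le t\|W\|_{\rm op}$. Hence $\|\beta\|_2\le C$. By homogeneity, with probability at least $1-Ce^{-cp}$,
$$\|\beta\|_2\le C\|\beta\|\quad\text{whenever }W\beta\ge0.\tag{14}$$
A feasible $\beta$ also satisfies $\|\mathbf b\|_2\le\|W\|_{\rm op}\|\beta\|_2$. Since $\|\mathbf b\|_2\ge c\sqrt p$ with probability tending to one, the lower bounds on $\|\beta\|_2$ and $\nu$ follow.

*Dual bound.* Let $\Lambda=\sup_{\psi\ne0}\sqrt p\,\|\psi\|_2/\|W^\top\psi\|_*$. Let $\varepsilon\le1\le s$, and suppose $\Lambda\ge1/\varepsilon$ and $\|W\|_{\rm op}\le s\sqrt p$. Fix an $(\varepsilon/s)$-net of the unit sphere of $\mathbb R^m$. By (A3), some point $\psi_0$ of the net has $W^\top\psi_0$ within distance $2\varepsilon\sqrt p$ of one of $e^{\kappa p}$ fixed points.

The vector $W^\top\psi_0$ is a marginal of a rotation of the product law of the rows. Its density is therefore at most $(\kappa/2\pi)^{p/2}$. So the event just described has probability at most
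$$(3s/\varepsilon)^me^{\kappa p}(C\varepsilon)^p\le(Cs\varepsilon^{1/\kappa})^p.$$
Taking $s=\varepsilon^{-1/(2\kappa)}$ and using (13), we get $\mathbb P(\Lambda\ge1/\varepsilon)\le2(C\varepsilon^{1/(2\kappa)})^p$. Thus every fixed moment of $\Lambda$ is bounded for large $p$.

*Conclusion.* Almost surely $W$ has full row rank, so solutions and multipliers exist. Duality gives $\nu\le\Lambda\|\mathbf b\|_2/\sqrt p$, which is bounded in $L^8$.

The multipliers satisfy $\|W^\top\psi\|_*\le p$, so $\|\psi\|_2^2\le p\Lambda^2$. Exchangeability then bounds $\mathbb E\phi_D(z)^2$.

Finally, (A3) with $t=2\kappa p$ shows that $\|\beta\|_2\le2\kappa p\|\beta\|$ always holds. Together with (14), this bounds $\mathbb E\|\hat\beta_D\|_2^4$, and hence $\mathbb Ee_D(z)^4$. ∎

### B.3 There are no flat directions

For a fresh vector $w$, define
$$\omega_\delta=\sup\big\{|w^\top(\beta-\hat\beta_D)|:\ \beta\text{ feasible for }D,\ \|\beta\|\le\nu+\delta/p\big\}.$$

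**Lemma 5.** *For every $\varepsilon>0$, $\ \lim_{\delta\downarrow0}\limsup_p\max_m\mathbb P(\omega_\delta>\varepsilon)=0$, where $D=D_m$.*

*Proof.* We may assume $\mathbf b\ne0$, which has probability tending to one. Let $D^s$ be the sample obtained by replacing each $w_i$ by $w_i+(s/p)b_iw$. Apply Lemma 3(2) conditionally on $(w,\mathbf b)$. The laws of $(D^s,w)$ and $(D,w)$ differ in total variation by at most
$$\sqrt\kappa\,|s|\,\mathbb E\big[\|\mathbf b\|_2\|w\|_2\big]/(2p)\le C|s|.\tag{15}$$

Let $\mathcal C=\{(\beta,\tau):\|\beta\|\le1,\ W\beta=\tau\mathbf b\}$, with $\ge$ in place of $=$ for problem (7). By homogeneity,
$$\mu(s):=\max_{(\beta,\tau)\in\mathcal C}\Big(\tau+\frac sp\,w^\top\beta\Big)=\frac1{\|\hat\beta_{D^s}\|}$$
almost surely, for each $s$. The function $p\mu$ is convex, and $\sigma_s=w^\top\hat\beta_{D^s}/\|\hat\beta_{D^s}\|$ is a subgradient at $s$. For $t>0$, put
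$$H_j=\frac pt\big[\mu(jt+t)+\mu(jt-t)-2\mu(jt)\big]\ge0.$$

Telescoping gives $\sum_{j=1}^JH_j\le\sigma_{(J+1)t}-\sigma_0$. Now $H_j$ is $H_0$ evaluated at $(D^{jt},w)$, and $\sigma_s$ is $\sigma_0$ evaluated at $(D^s,w)$. Using (15) for both, we obtain for every $A>0$
$$\mathbb P(H_0>\varepsilon)\le CJt+\frac1J\sum_{j=1}^J\mathbb P(H_j>\varepsilon)\le CJt+2\mathbb P(|\sigma_0|>A)+\frac{2A}{\varepsilon J}.$$
The variables $\sigma_0$ are tight by (14). Taking $J=\lceil t^{-1/2}\rceil$ shows that $\lim_{t\downarrow0}\limsup_p\max_m\mathbb P(H_0>\varepsilon)=0$.

Let $\beta$ be as in the definition of $\omega_\delta$, and let $\tau=1/(\nu+\delta/p)$. Both $(\tau\beta,\tau)$ and $(\tau\hat\beta_D,\tau)$ lie in $\mathcal C$. Use one of them to bound $\mu(t)$ from below, and the other to bound $\mu(-t)$. Since $\mu(0)-\tau=\tau\delta/(p\nu)$, this gives
$$\omega_\delta\le(\nu+\delta/p)H_0+\frac{2\delta}{t\nu}.$$
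Both $\nu$ and $1/\nu$ are asymptotically tight by Lemma 4. Choose $t$ small, and then $\delta$. ∎

### B.4 Stability at almost all sizes

This subsection treats (6) and (7) together. Take $N,\mathcal G$ from Theorem 1, and let $D=D_N$ and $a=\mathbb E[\hat\beta_D\mid\mathcal G]$. Then $\bar e=b-w^\top a$.

The vector $a$ is feasible for $D_{\min I}$. By Lemma 4, $\|a\|_2\ge c_1$ with probability tending to one, and $\mathbb E\|a\|_2^4\le C$. Decompose
$$a-\hat\beta_D=\alpha a+\Delta,\quad\Delta\perp a,\qquad\text{and put}\quad\chi=\|\Delta\|_2+\min\{b_1\alpha,b_2\alpha\}.$$
We first show that $\chi_+\to0$ in probability.

Fix $\varepsilon,\delta\in(0,1)$ and $A\ge1$. Let $\mathcal O=\{c_1\le\|a\|_2\le A\}\in\mathcal G$. Let $\mathcal O'\subseteq\mathcal O$ be the event that, in addition, every feasible $\beta$ with $\|\beta\|\le\nu+1$ has $\|\beta\|_2\le A$. By Lemma 4, $\liminf_p\mathbb P(\mathcal O')\to1$ as $A\to\infty$.

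Let $S=\{|b-w^\top a|\le\eta\}$, with $\eta$ small in terms of $A$ and $\varepsilon$. Write $\mathbb P_z$ for probability over the fresh point. We need three estimates.

**(i) On $\mathcal O$, $\ \mathbb P_z(S)\le C\eta$.** Given $b$, the density of $w^\top a$ is bounded, by Lemma 3(1).

**(ii) On $\mathcal O'\cap\{\chi>2\varepsilon\}$, $\ \mathbb P_z(S,\ e_D(z)>\varepsilon)\ge c_A\eta$.** We have
$$e_D(z)=\alpha b+w^\top\Delta+(1-\alpha)\bar e,\qquad|\alpha|\le2A/c_1.$$
Let $v\perp a$ be a unit vector with $\Delta=\|\Delta\|_2v$. On $S\cap\{b_1\le b\le b_2,\ 1\le w^\top v\le2\}$, we get $e_D(z)\ge\chi-(1+|\alpha|)\eta>\varepsilon$.

Consider the projection of $w$ onto $\mathrm{span}(a,v)$. By Markov's inequality, its conditional second moment is at most $C$ for a set of $b\in[b_1,b_2]$ of probability at least $c$. For such $b$, Lemma 3(4) gives the claimed lower bound.

**(iii) On $\mathcal O'$, $\ \mathbb P_z(S,\ \omega_\delta>\varepsilon)\le C_{A,\varepsilon}\,\eta\,\mathbb P_z(\omega_\delta>\varepsilon/2)$.** As a function of $w$, $\omega_\delta$ is $2A$-Lipschitz. Fix $b$, and translate the set $S\cap\{\omega_\delta>\varepsilon\}$ by the vectors
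$$\pm\,3j\eta\,a/\|a\|_2^2,\qquad1\le j\le c_1\varepsilon/(12A\eta).$$
These vectors have length at most $\varepsilon/(4A)$. The translates are disjoint and lie in $\{\omega_\delta>\varepsilon/2\}$. Summing Lemma 3(3) over $j$ proves the claim.

Now suppose $e_D(z)>\varepsilon\ge\omega_\delta$. The solution for $D\cup z$ is feasible for $D$, and it increases $w^\top\beta$ by at least $e_D(z)$. Its norm therefore exceeds $\nu+\delta/p$, which means $u_D(z)>\delta$. Combining (i)–(iii) with (12),
$$\delta\eta\Big[c_A\,\mathbb P(\mathcal O',\ \chi>2\varepsilon)-C_{A,\varepsilon}\,\mathbb P(\omega_\delta>\varepsilon/2)\Big]\le C\eta^{3/2}+o(1).$$
Divide by $\delta\eta$. Let $p\to\infty$, then $\eta\to0$, then $\delta\to0$ using Lemma 5, and finally $A\to\infty$. This proves $\chi_+\to0$ in probability.

It follows that $\alpha_+\le\chi_+/b_1\to0$ in probability. The variable $\alpha\mathbf 1\{\|a\|_2\ge c_1\}$ has mean zero and is bounded in $L^4$, so it tends to zero in $L^1$. Then $\|\Delta\|_2\le\chi_++b_2|\alpha|\to0$, and hence $\|\hat\beta_{D_N}-a\|_2\to0$, in probability.

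Define $\iota'(m)=\mathbb E\min\{1,\|\hat\beta_{D_m\cup z}-\hat\beta_{D_m}\|_2\}$. Claims 1 and 2 of Theorem 1 now give
$$\frac1{|I|}\sum_{m\in I}\iota'(m)\to0.\tag{16}$$
Since $\iota\le C\iota'$, Lemma 2 proves part 1 of Theorem 3.

### B.5 Every sample size in classification

For problem (7) we have $b\equiv1$, and the solution is almost surely unique. Indeed, for each $W$ the convex function $v\mapsto\max_{\mathcal C}(\tau+v^\top\beta)$ is differentiable at almost every $v$. At such $v$, the rows $w_i+v$ have a unique max-margin direction. Since $W$ has a density, Fubini's theorem gives uniqueness.

Fix $k$ and $T>0$. Let $\bar w$ be the mean of the first $\lfloor n/2\rfloor$ rows. Every $\beta$ feasible for these rows has $\bar w^\top\beta\ge1$. By (13), $\|\bar w\|_2\le C$ with probability tending to one.

Add to $D_{n-k}$ a further $k$ points of the form $w'+(T+1)\bar w$, where the $w'$ are fresh copies of $w$. Condition on the first $\lfloor n/2\rfloor$ rows, and apply Lemmas 1 and 3(2). The resulting unordered sample is within $o(1)$ of $D_n$ in total variation.

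If $\beta$ is $\hat\beta_{D_{n-k}}$ or $\hat\beta_{D_{n-k}\cup z}$, it violates an added constraint only when $w'^\top\beta<-T$. This has probability at most $C/T^2$. So, except with probability $Ck/T^2$, the added points change neither solution. Therefore
$$\limsup|\iota'(n)-\iota'(n-k)|\le Ck/T^2.$$
Letting $T\to\infty$ gives $\iota'(n)-\iota'(n-k)\to0$ for each fixed $k$.

The convergence is then uniform over $k\le k_n$, for some $k_n\to\infty$ growing slowly. Applying (16) to the window $\{n-k_n,\dots,n\}$ gives $\iota'(n)\to0$. The same holds at $n-1$ and $n-2$.

Lemma 2 now gives consistency at size $n$ for bounded Lipschitz $\lambda$. The classification error corresponds to $\lambda(e)=\mathbf 1\{e\ge1\}$. Replace it by a Lipschitz function that agrees with it outside $[1-\varepsilon,1+\varepsilon]$. By Lemmas 3(1) and 4,
$$\mathbb P\big(|w^\top\hat\beta_{D_m}|\le\varepsilon\big)\le C\varepsilon+o(1)\qquad\text{for }m=n-1,\,n.$$
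So the replacement changes LOO and Risk by at most $C\varepsilon+o(1)$ in $L^1$. Letting $\varepsilon\to0$ proves part 2. ∎
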